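# Characterization of the Koczkodaj inconsistency ranking without reducibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Csató has characterized the ranking of pairwise comparison matrices induced by the Koczkodaj inconsistency index by six axioms. One of them, reducibility, postulates that every matrix is exactly as inconsistent as one of its triads. We show that this postulate can be derived. On matrices of size at least three, the ranking is determined by five independent axioms: positive responsiveness for rational values, scale invariance, monotonicity for all submatrices, continuity, and mergeability. The last one says that a single missing comparison can always be filled in without increasing inconsistency. If positive responsiveness is required for all real values, then continuity can be replaced by reducibility for $4\times4$ matrices alone, or by a condition on the aggregation of $4\times4$ matrices.

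*JEL classification number:* C44

*MSC classes:* 90B50, 91B08

## 1 Introduction

A decision-maker who compares entities in pairs seldom gives answers that fit a single set of weights. Many indices have been designed to measure the discrepancy, among them those of Saaty (1977) and Koczkodaj (Koczkodaj, 1993; Duszak and Koczkodaj, 1994). They can disagree on which of two matrices is more inconsistent, so it is useful to know which principles lead to which index.

Most axiomatic studies list requirements that several indices meet (Koczkodaj and Szwarc, 2014; Brunelli and Fedrizzi, 2015a; Brunelli, 2017; Koczkodaj and Urban, 2018). The survey of Pant et al. (2024) records two uniqueness results. Csató (2018) characterizes the ranking induced by the Koczkodaj index by six axioms. Csató (2019) characterizes its restriction to triads, that is, $3\times3$ matrices, by four axioms, and restates the earlier theorem with an explicitly strict form of positive responsiveness.

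Most indices rank triads in the same way. What distinguishes the Koczkodaj index is that it judges a larger matrix by its worst triad. In Csató (2018) this rule is assumed: monotonicity says that a matrix is at least as inconsistent as each of its triads, and reducibility says that equality holds for one of them.

The present paper obtains the worst-triad rule as a conclusion. We remove three of the six axioms: reducibility, invariance under inversion of preferences, and homogeneous treatment of entities. Positive responsiveness is weakened, while monotonicity is used for all submatrices rather than for triads only. Two axioms are added. One is continuity. The other, mergeability, says that if two entities have been compared with the same group but not with each other, then *some* value of the missing comparison creates no additional inconsistency. The resulting five axioms are independent and characterize the Koczkodaj ranking (Theorem 1). Under positive responsiveness for all real values, continuity can be replaced by any of three conditions on $4\times4$ matrices (Theorem 2).

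That the Koczkodaj index is mergeable is elementary, and is a special case of the chordal completion result of Furtado and Johnson (2025). Our contribution is the converse. Its difficulty is that mergeability supplies one unspecified completion, whereas the theorem has to locate every matrix in the ranking.

Section 2 fixes the notation and Section 3 presents the axioms. Section 4 contains the characterization, Section 5 proves independence, and Section 6 concludes.

## 2 Preliminaries

**Definition 1.** *Pairwise comparison matrix*: A positive $n\times n$ matrix $\mathbf A=[a_{ij}]$ with $a_{ji}=1/a_{ij}$ for all $i,j$. We always assume $n\ge3$.

**Definition 2.** *Submatrix*: A matrix $\mathbf B$ of size $\ell$, where $3\le \ell<n$, is a submatrix of $\mathbf A$ if $b_{ij}=a_{\sigma(i)\sigma(j)}$ for an injection $\sigma:\{1,\dots,\ell\}\to\{1,\dots,n\}$.

As in Csató (2018), $\sigma$ need not be increasing. A matrix or submatrix of size three is a *triad*, written $(a_{12};a_{13};a_{23})$. We put $\mathbf T_\tau=(1;e^\tau;1)$ for $\tau\ge0$.

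**Definition 3.** *Inconsistency ranking*: A complete and transitive relation $\succeq$ on the set of all pairwise comparison matrices.

Here $\mathbf A\succeq\mathbf B$ means that $\mathbf A$ is not more inconsistent than $\mathbf B$. The symmetric and asymmetric parts of $\succeq$ are $\sim$ and $\succ$. A function $I$ *induces* the ranking given by $\mathbf A\succeq\mathbf B\iff I(\mathbf A)\le I(\mathbf B)$.

We identify $\mathbf A$ with the skew-symmetric matrix $X=[x_{ij}]=[\log a_{ij}]$. For distinct entities $i,j,k$, let
$$
\delta(i,j,k)=x_{ij}+x_{jk}+x_{ki},\qquad\text{and put}\qquad \kappa(X)=\max_{i,j,k}|\delta(i,j,k)|.
$$
The function $\delta$ is invariant under cyclic shifts of its arguments, changes sign when two of them are exchanged, and satisfies
$$
\delta(i,j,k)+\delta(i,k,l)=\delta(i,j,l)+\delta(j,k,l).\tag{1}
$$

**Definition 4.** *Koczkodaj inconsistency ranking*: The ranking $\succeq^K$ induced by $\kappa$, or equivalently by the Koczkodaj index $1-e^{-\kappa}$.

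*Rescaling* entity $u$ means adding a constant to every $x_{uj}$ and subtracting it from every $x_{ju}$, for $j\ne u$. This does not change $\delta$. Conversely, two matrices with the same $\delta$ differ by rescalings, because they coincide once their first rows are rescaled to zero.

## 3 Axioms for an inconsistency ranking

**Axiom 1.** *Rational positive responsiveness* (RPR): $(1;s;1)\succ(1;t;1)$ for all rational numbers $1\le s<t$.

**Axiom 2.** *Scale invariance* (SI): $(t_1;t_2;t_3)\sim(kt_1;k^2t_2;kt_3)$ for every triad and every $k>0$.

**Axiom 3.** *Monotonicity* (MON): If $\mathbf B$ is a submatrix of $\mathbf A$, then $\mathbf B\succeq\mathbf A$.

**Axiom 4.** *Continuity* (CON): For every $\mathbf B$ and $n$, the sets $\{\mathbf A:\mathbf A\succeq\mathbf B\}$ and $\{\mathbf A:\mathbf B\succeq\mathbf A\}$ are closed among the pairwise comparison matrices of size $n$.

**Axiom 5.** *Mergeability* (MER): Let $\mathbf A$ and $\mathbf B$ be of size $n$ and agree on their first $n-1$ entities. Then there is a matrix $\mathbf C$ of size $n+1$ such that deleting entity $n+1$ gives $\mathbf A$, deleting entity $n$ gives $\mathbf B$, and at least one of $\mathbf C\succeq\mathbf A$ and $\mathbf C\succeq\mathbf B$ holds.

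*Positive responsiveness* (PR) is the requirement of Axiom 1 for all real $1\le s<t$. Both PR and SI come from Csató (2018).

Monotonicity goes back to Koczkodaj and Szybowski; see Koczkodaj and Urban (2018). Csató (2018) imposes it only when $\mathbf B$ is a triad, and notes that the general form then follows from *reducibility* (RED), the requirement that every matrix be equivalent to one of its triads. Example 3 will show that the triad version is not enough for our theorem.

Continuity is the ordinal version of an axiom of Brunelli and Fedrizzi (2015a). It holds for the ranking induced by any continuous index.

In mergeability, the only free entry of $\mathbf C$ is the comparison of its last two entities. The axiom says that a question that has not yet been asked cannot force the decision-maker to become more inconsistent than the worse of the two existing matrices. It is a ranking version of the amalgamation property of Fraïssé (1954).

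## 4 Characterization of the Koczkodaj inconsistency ranking

**Theorem 1.** *An inconsistency ranking satisfies RPR, SI, MON, CON and MER if and only if it is the Koczkodaj inconsistency ranking.*

We deduce it from the following statement, which also shows that continuity is needed only for sizes three and four.

**Theorem 2.** *Let $\succeq$ satisfy PR, SI, MON and MER. The following are equivalent.*

1. *$\succeq$ is the Koczkodaj inconsistency ranking.*
2. *For every triad $\mathbf T$, the $4\times4$ matrices $\mathbf A$ with $\mathbf A\succeq\mathbf T$ form a closed set.*
3. *Every $4\times4$ matrix is equivalent to one of its triads.*
4. *For all $4\times4$ matrices $\mathbf A,\mathbf B$ and all $\lambda\in[0,1]$, the matrix $\mathbf G=[a_{ij}^{\lambda}b_{ij}^{1-\lambda}]$ satisfies $\mathbf G\succeq\mathbf A$ or $\mathbf G\succeq\mathbf B$.*

Condition 4 says that a group of two is never more inconsistent than its worse member. It is a case of the upper boundedness of Brunelli and Fedrizzi (2015b), who proved that property for the Koczkodaj index.

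### 4.1 From rankings to families of matrices

**Lemma 1.** *Under MON and MER, permuting the entities of a matrix gives an equivalent matrix. If SI also holds, then $\mathbf T\sim\mathbf T_{\kappa(\mathbf T)}$ for every triad $\mathbf T$.*

*Proof.* Apply MER with $\mathbf B=\mathbf A$ to obtain $\mathbf C\succeq\mathbf A$. A permuted copy $\mathbf A'$ of $\mathbf A$ is a submatrix of $\mathbf C$, so $\mathbf A'\succeq\mathbf A$. By symmetry, $\mathbf A'\sim\mathbf A$.

SI says that the change $x_{ij}\mapsto x_{ij}+w_i-w_j$ gives an equivalent triad when $w=(c,0,-c)$. By the first part, the same holds for $w=(c,-c,0)$. These vectors and the constant vectors span $\mathbb R^3$. Hence triads with the same $\delta(1,2,3)$ are equivalent. Finally, exchanging two entities reverses the sign of $\delta(1,2,3)$. ∎

We may therefore index matrices by arbitrary finite sets with at least three elements.

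**Definition 5.** *$\tau$-family*: For $\tau\ge0$, a class $\mathcal C$ of skew-symmetric matrices such that:

- $\mathcal C$ is closed under renaming entities and under restriction to at least three entities;
- two members on $S\cup\{a\}$ and $S\cup\{b\}$ that agree on $S$, where $a,b\notin S$ are distinct, have a common extension in $\mathcal C$;
- a triad belongs to $\mathcal C$ if and only if it has $\kappa\le\tau$.

Every member of a $\tau$-family has $\kappa\le\tau$. The core of the paper is the converse.

**Proposition 1.** *A $\tau$-family $\mathcal C$ contains every matrix with $\kappa\le\tau$, provided that one of the following holds:*

*(a) its members on $\{1,2,3,4\}$ form a closed set;*

*(b) it contains every $4\times4$ matrix with $\kappa=\tau$.*

*For $\tau=0$, neither condition is needed.*

The case $\tau=0$ follows by induction on the size. If $\kappa(X)=0$, delete either of two entities and merge the two restrictions in $\mathcal C$. The result has $\kappa=0$, which determines the missing entry, so it equals $X$.

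If $\tau>0$, we multiply all matrices by a constant and assume $\tau=1/2$ until the end of Section 4.4. Put
$$
d(i,j)=\tfrac12-x_{ij}\quad(i\ne j),\qquad d(i,i)=0,
$$
and, for distinct $i,j,k$,
$$
m(i,j,k)=\tfrac12-\delta(i,j,k)=d(i,j)+d(j,k)-d(i,k).
$$
Then $d(i,j)+d(j,i)=1$ for $i\neq j$, and $m(i,j,k)+m(i,k,j)=1$. A triad is in $\mathcal C$ exactly when $m(i,j,k)\in[0,1]$. In particular, $d$ obeys the triangle inequality whenever $\kappa\le1/2$, although it may take negative values.

Call $(i,j,k)$ *tight* if $m(i,j,k)=0$. Identity (1) also holds for $m$. Thus, in any matrix with $\kappa\le1/2$,
$$
(i,j,k)\text{ and }(i,k,l)\text{ tight}\ \Longrightarrow\ (i,j,l)\text{ and }(j,k,l)\text{ tight}.\tag{2}
$$

### 4.2 Gluing, successors and blocks

Entity $u'$ is a *successor* of $u$ in a matrix if $(u,u',j)$ is tight for every other entity $j$.

**Lemma 2.** *(i) Two members of $\mathcal C$ on sets $V$ and $W$, with $|V\cap W|\ge2$, that agree on $V\cap W$ have a common extension in $\mathcal C$.*

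*(ii) If $X\in\mathcal C$ and $u$ has a successor in $X$, then rescaling $u$ keeps $X$ in $\mathcal C$.*

*Proof.* (i) If $W\setminus V$ is a single entity, start from the member on $W$ and add the entities of $V\setminus W$ one at a time, merging at each step with a restriction of the member on $V$. In general, use this case to add the entities of $W\setminus V$ to $V$ one at a time. We call this operation *gluing*.

(ii) Let $u'$ be a successor of $u$. Glue to $X$ a triad on $\{u,w,u'\}$, where $w$ is new, $(u,w,u')$ is tight, and $x_{uw}$ is arbitrary. By (2), $(u,w,j)$ is tight for every $j\ne u,w$. This means that $x_{wj}=x_{uj}+\frac12-x_{uw}$. Delete $u$ and rename $w$ as $u$. ∎

**Lemma 3.** *Assume (a) or (b). For every $X\in\mathcal C$ and every entity $u$ of $X$, there is an extension of $X$ in $\mathcal C$ by one entity that is a successor of $u$. Consequently, membership in $\mathcal C$ depends only on the function $m$.*

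*Proof.* First let $X$ be a triad on $\{u,v,y\}$. Under (b), it suffices to put $x_{uu'}=1/2$ and $x_{u'j}=x_{uj}$ for $j=v,y$.

Assume (a), and set $z_0=v$. Add entities $z_1,z_2,\dots$ successively by gluing along $\{u,z_k\}$ a triad in which $(u,z_{k+1},z_k)$ is tight and $x_{uz_{k+1}}=0$. By (2), $(u,z_l,z_k)$ is tight whenever $l>k\ge0$. Hence, for $l>k\ge1$,
$$
x_{z_lz_k}=\tfrac12,\qquad x_{z_kv}=\tfrac12-x_{vu},\qquad |x_{z_ky}+x_{yu}|\le\tfrac12 .
$$
Pass to a subsequence along which $x_{z_ky}$ converges. Take limits of the restrictions to $\{u,y,z_l,z_k\}$ and to $\{u,v,y,z_k\}$ along this subsequence, with $l>k$. By (a), we obtain two members of $\mathcal C$:

- one on $\{u,y,z,z'\}$, in which $z'$ is a successor of $z$;
- one on $\{u,v,y,z'\}$, which extends $X$ and in which $(u,z',v)$ is tight.

They agree on $\{u,y,z'\}$, so they glue to some $Z\in\mathcal C$. Applying (2) to $(u,z,z')$ and $(u,z',v)$ shows that $(u,z,v)$ and $(z,z',v)$ are tight. Thus $z'$ is a successor of $z$ in $Z$. By Lemma 2(ii), we may rescale $z$ so that $x_{zy}=x_{yu}$ in $Z$.

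Restrict $Z$ to $z,z',y,u$, and rename these entities as $u,u',z,y$, respectively. In the resulting matrix $Z'$, entity $u'$ is a successor of $u$. The $(z,y)$ entries of $Z'$ and $Z$ are equal, and
$$
\delta_{Z'}(u,z,y)=\delta_Z(z,y,u)=\delta_Z(u,z,y).
$$
After rescaling $u$ in $Z'$, which Lemma 2(ii) allows, the two matrices therefore agree on $\{u,z,y\}$. Glue them. The triples $(u,u',y)$, $(u,u',z)$ and $(u,z,v)$ are tight, and so is $(u,u',v)$ by (2). The restriction to $\{u,v,y,u'\}$ is the required extension.

Now let $X$ be arbitrary. By the triad case and gluing, we can add an entity $w$ such that $(u,w,k)$ is tight for two original entities $k$. If $j\neq u$ is a further original entity, apply the triad case to $\{u,w,j\}$ and glue. This adds $w'$ with $(u,w',w)$ and $(u,w',j)$ tight. By (2), $(u,w',k)$ is tight for every $k$ already treated. Repeat with $w'$ in place of $w$, and finally delete all added entities but the last.

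By Lemma 2(ii), any entity of any member can now be rescaled. This proves the last claim. ∎

Let $X$ be a matrix on $V$. A set $U\subset V$ with $|U|\ge2$ and $|V\setminus U|\ge2$ is a *block* if there are numbers $\alpha_i,\beta_k$ such that $x_{ik}=\alpha_i+\beta_k$ for all $i\in U$ and $k\notin U$. In this case, for $i,i'\in U$ and $k,k'\notin U$, the value $m(k,i,i')$ does not depend on $k$, and $m(i,k,k')$ does not depend on $i$.

**Lemma 4.** *Assume (a) or (b). Let $U$ be a block of $X$, and let $i_0\in U$ and $k_0\notin U$. Suppose that the restrictions of $X$ to $U\cup\{k_0\}$ and to $(V\setminus U)\cup\{i_0\}$ are in $\mathcal C$. Then $X\in\mathcal C$. Moreover, $X$ has an extension in $\mathcal C$ by an entity $w$ such that $(w,i,k)$ is tight for all $i\in U$ and $k\in V\setminus U$.*

*Proof.* In the first restriction, rename $k_0$ as $w'$ and add a successor $w$ of $w'$. In the second, rename $i_0$ as $w$ and add a successor $w'$ of $w$. Rescale so that the two $(w,w')$ entries agree, and glue along $\{w,w'\}$.

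For $i\in U$ and $k\in V\setminus U$, the triples $(w,i,w')$ and $(w,w',k)$ are tight. By (2), so are $(w,i,k)$ and $(w',k,i)$. Identity (1), applied to $(w,i,k,k')$ and to $(w',k,i,i')$, gives
$$
m(i,k,k')=m(w,k,k')=m_X(i_0,k,k'),\qquad m(k,i,i')=m(w',i,i')=m_X(k_0,i,i').
$$
Triples inside $U$ or inside $V\setminus U$ are unchanged. Hence the glued matrix has the same function $m$ on $V$ as $X$, and rescalings turn it into an extension of $X$. ∎

### 4.3 From three entities to four

**Lemma 5.** *Condition (a) implies condition (b).*

*Proof.* A $4\times4$ matrix with $\kappa=1/2$ has a tight triple $(i,j,k)$ and a fourth entity $y$. Its *profile* is
$$
\bigl(m(y,i,j),\ m(y,j,k),\ m(y,k,i)\bigr).
$$
The entries are nonnegative and, by (1), sum to one. The profile determines $m$. Conversely, any such triple $(\alpha,\beta,\gamma)$ is the profile of the matrix whose row $y$ is zero and in which $d(i,j)=\alpha$, $d(j,k)=\beta$ and $d(k,i)=\gamma$.

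Let $\Delta$ be the set of profiles of members of $\mathcal C$. We must show that $\Delta$ contains every profile. It is invariant under cyclic shifts, and it is closed by (a) and Lemma 3. It contains every profile with a zero entry: if $m(y,i,j)=0$, then $\{i,j\}$ is a block and Lemma 4 applies.

*Step 1: composing profiles.* We claim that, for nonnegative $\alpha,\beta,\gamma,\eta$,
$$
(\alpha,\beta,\gamma+\eta),\ (\alpha+\beta,\gamma,\eta)\in\Delta
\ \Longrightarrow\
(\alpha,\beta+\gamma,\eta),\ (\beta,\gamma,\eta+\alpha)\in\Delta.\tag{3}
$$
Realize the two given profiles by tight triples $(i,j,k)$ and $(i,k,l)$ with the same fourth entity $y$. Both matrices have $m(y,i,k)=\alpha+\beta$, so they can be rescaled and glued. By (2), the triples $(i,j,l)$ and $(j,k,l)$ are tight. Their profiles with respect to $y$ are the two on the right of (3).

For $0\le p\le q<1$, write $p\sqsubseteq q$ if $(p,q-p,1-q)\in\Delta$. This relation is closed, and $0\sqsubseteq q\sqsubseteq q$. It is transitive, by (3) with $(\alpha,\beta,\gamma,\eta)=(p,q-p,r-q,1-r)$. Taking instead $(s,q-p-s,1-q,p)$ and shifting cyclically gives
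$$
p\sqsubseteq q\ \text{ and }\ s\sqsubseteq q-p\ \Longrightarrow\ p\sqsubseteq p+s\sqsubseteq q.\tag{4}
$$
Call $\mu\in(0,1)$ an *atom* if $s\sqsubseteq\mu$ holds only for $s=0$ and $s=\mu$.

*Step 2: for $0\le r\le L<1$, there are $p\sqsubseteq q\sqsubseteq L$ such that $p\le r\le q$ and $q-p$ is zero or an atom.*

The pairs with $p\sqsubseteq q\sqsubseteq L$ and $p\le r\le q$ form a compact set containing $(0,L)$. Choose one that minimizes $q-p$. If $q-p$ is positive and not an atom, then (4) yields $p\sqsubseteq p'\sqsubseteq q$ with $p<p'<q$. One of $(p,p')$ and $(p',q)$ then contradicts minimality.

*Step 3: if $\mu$ is an atom and $0<\varepsilon<\min\{\mu,1-\mu\}$, then $\mu+\varepsilon$ is not an atom.*

Define $Y$ on $\{y,1,2,3,4\}$ by making row $y$ zero and setting
$$
d(1,2)=d(1,3)=d(4,2)=d(4,3)=\mu,\qquad d(2,3)=d(4,1)=\varepsilon .
$$
All triads containing $y$ are in $\mathcal C$, since $m(y,i,j)=d(i,j)$. The restriction to $\{y,1,2,3\}$ has the block $\{2,3\}$, and $Y$ has the block $\{1,4\}$. Two applications of Lemma 4 give $Y\in\mathcal C$.

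The restriction of $Y$ to $\{1,2,3,4\}$ also has the block $\{1,2\}$, because
$$
d(1,3)+d(2,4)=1=d(1,4)+d(2,3).
$$
Lemma 4 extends this restriction by an entity $w$ such that $(w,i,k)$ is tight for $i\in\{1,2\}$ and $k\in\{3,4\}$. Glue the extension to $Y$, and let $h=m(y,4,w)$. The profiles of $(w,2,4)$, $(w,1,4)$ and $(w,1,3)$ with respect to $y$ are
$$
(\mu-h,\,1-\mu,\,h),\qquad(\varepsilon-h,\,1-\varepsilon,\,h),\qquad(\varepsilon-h,\,\mu,\,1-\mu-\varepsilon+h).
$$
The first gives $h\sqsubseteq\mu$, and the second gives $h\le\varepsilon<\mu$. Since $\mu$ is an atom, $h=0$. The third now gives $\varepsilon\sqsubseteq\mu+\varepsilon$, as required.

*Step 4: there are no atoms.*

Suppose that $\mu$ is an atom. No $\mu'\in(\mu/2,\mu)$ is an atom, by Step 3 applied to $\mu'$ with $\varepsilon=\mu-\mu'$. Take $L\in(\mu/2,\mu)$ and apply Step 2 with $r=\mu/2$. As $q-p\le L<\mu$, we must have $q-p\le\mu/2$. So one of $p$ and $q$, call it $s_L$, lies in $[\mu/4,3\mu/4]$, and $s_L\sqsubseteq L$. Letting $L\to\mu$ along a suitable sequence gives $s\sqsubseteq\mu$ for some $s\in[\mu/4,3\mu/4]$, a contradiction.

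Step 2 now gives $r\sqsubseteq L$ for all $0\le r\le L<1$. Together with the profiles whose last entry is zero, this covers every profile. ∎

### 4.4 From four entities to any number

The last lemma resembles the passage from four balls to finitely many in the theory of ball intersections (Lindenstrauss, 1964; Miesch and Pavón, 2016), although those results are not used. We do use the classical idea of writing a Lipschitz function as a minimum of shifted distance functions (McShane, 1934).

**Lemma 6.** *Under (b), every matrix with $\kappa\le1/2$ is in $\mathcal C$.*

*Proof.* Fix $X\in\mathcal C$ on $V$. Call $f:V\to\mathbb R$ *realizable* if the extension of $X$ by a new entity $z$ with $d(z,j)=f(j)$ is in $\mathcal C$. By Lemma 3, adding a constant preserves realizability.

For $v\in V$, the function $d(v,\cdot)$ is realizable. Indeed, in the corresponding extension $\{z,v\}$ is a block and $(z,v,j)$ is tight, so Lemma 4 applies.

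We claim that if $g$ and $h$ are realizable, then so is $f=\min\{g,h\}$. We may assume that neither $g\le h$ nor $h\le g$. Merge the two extensions to obtain a member on $V\cup\{a,b\}$ with $d(a,j)=g(j)$ and $d(b,j)=h(j)$. The triangle inequality gives
$$
g(j)-h(j)\le d(a,b),\qquad h(j)-g(j)\le d(b,a)=1-d(a,b).
$$
Hence $0<d(a,b)<1$, and $|g(j)-h(j)|<1$ for all $j\in V$.

For each $j\in V$, extend the triad on $\{a,b,j\}$ by a new entity $k_j$ with
$$
d(a,k_j)=d(b,k_j)=0,\qquad d(j,k_j)=-f(j).
$$
Then
$$
m(a,b,k_j)=d(a,b),\qquad m(a,j,k_j)=g(j)-f(j),\qquad m(b,j,k_j)=h(j)-f(j).
$$
These values lie in $[0,1]$ and one of them is zero. By (b), this $4\times4$ matrix is in $\mathcal C$. Glue all these matrices to obtain a member $Z$ on $V\cup\{a,b\}\cup Q$, where $Q=\{k_j:j\in V\}$.

Next, extend the restriction of $Z$ to $\{a,b\}\cup Q$ by an entity $z$ with $d(z,i)=0$ for all $i\in\{a,b\}\cup Q$. In this extension $\{z,a,b\}$ is a block. For $k\in Q$ we have
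$$
m(z,a,k)=m(z,b,k)=0,\qquad m(z,a,b)=m(a,b,k)=d(a,b),
$$
so the restriction to $\{z,a,b,k\}$ is in $\mathcal C$ by (b). By Lemma 4, the whole extension is in $\mathcal C$. Glue it to $Z$. For every $j\in V$, the triangle inequality yields
$$
f(j)=d(z,k_j)-d(j,k_j)\le d(z,j)\le\min\{d(z,a)+g(j),\ d(z,b)+h(j)\}=f(j).
$$
Restricting to $V\cup\{z\}$ proves the claim.

Finally, consider any extension of $X$ by an entity $z$ that has $\kappa\le1/2$. By the triangle inequality,
$$
d(z,j)=\min_{v\in V}\bigl(d(z,v)+d(v,j)\bigr)\qquad(j\in V).
$$
This is a finite minimum of realizable functions, so the extension is in $\mathcal C$. The lemma follows by induction on the size. ∎

Lemmas 5 and 6 complete the proof of Proposition 1.

### 4.5 Proofs of the theorems

*Proof of Theorem 2.* The function $\kappa$ is continuous, is attained on a triad, and is convex in $X$. So condition 1 implies the other three.

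For the converse, let $\mathcal C_\tau=\{X:X\succeq\mathbf T_\tau\}$. This is a $\tau$-family by Lemma 1, PR, MON and MER. We check that Proposition 1 applies for every $\tau>0$.

Condition 2 gives (a). Under condition 3, a $4\times4$ matrix with $\kappa=\tau$ is equivalent to a triad with $\kappa\le\tau$, which gives (b).

Under condition 4, the $4\times4$ members of $\mathcal C_\tau$ form a convex set in the coordinates $x_{ij}$. Fix the first row. Then
$$
X\mapsto\bigl(\delta(1,2,3),\ \delta(1,3,4),\ \delta(1,4,2),\ \delta(2,4,3)\bigr)
$$
is an affine bijection onto the vectors with sum zero. It maps the matrices with $\kappa\le\tau$ onto the octahedron whose vertices are the permutations of $(\tau,\tau,-\tau,-\tau)$.

Any two of the four displayed triples traverse their common pair in opposite directions. So, at a vertex, the two triples with $\delta=\tau$ can be written as $(i,j,k)$ and $(i,k,l)$. By (1), every common extension of these triads with $\kappa\le\tau$ has $\delta(i,j,l)=\tau$, which determines $x_{jl}$. Merging the two triads therefore shows that the vertex is in $\mathcal C_\tau$. Convexity gives (b).

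In each case, Proposition 1 yields $\mathbf A\succeq\mathbf T_{\kappa(\mathbf A)}$ for every $\mathbf A$. Lemma 1 and MON, applied to a worst triad of $\mathbf A$, give the opposite relation. Thus $\mathbf A\sim\mathbf T_{\kappa(\mathbf A)}$, and PR shows that $\succeq$ is induced by $\kappa$. ∎

*Proof of Theorem 1.* The ranking $\succeq^K$ clearly satisfies RPR, SI, MON and CON. For MER, take matrices on $S\cup\{a\}$ and $S\cup\{b\}$ that agree on $S$, and let $\tau$ be the larger of their values of $\kappa$. Put $c_s=x_{as}+x_{sb}$ for $s\in S$. For distinct $r,s\in S$,
$$
c_s-c_r=\delta(a,s,r)-\delta(b,s,r),\tag{5}
$$
so $|c_s-c_r|\le2\tau$. With the choice
$$
x_{ab}=\tau+\min_{s\in S}c_s,\tag{6}
$$
every new value $\delta(a,s,b)=c_s-x_{ab}$ lies in $[-\tau,\tau]$.

Conversely, let $\succeq$ satisfy the five axioms. Given real numbers $1\le s<t$, choose rationals $p,q$ with $s<p<q<t$. Approximate $s$ by rationals in $(s,p)$ and $t$ by rationals in $(q,t)$. Then RPR and CON give
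$$
(1;s;1)\succeq(1;p;1)\succ(1;q;1)\succeq(1;t;1).
$$
So PR holds. Since CON implies condition 2 of Theorem 2, the ranking is $\succeq^K$. ∎

## 5 Independence of the axioms

Each example below is the ranking induced by the stated function.

**Example 1.** $I_1(X)=0$.

**Example 2.** $I_2(X)=\max_{i,j}|x_{ij}|$.

**Example 3.** $I_3(X)=\kappa(X)$ if $n\ne4$, and $I_3(X)=\kappa(X)+|P(X)|$ if $n=4$, where
$$
P(X)=(x_{12}+x_{23}+x_{34}+x_{41})(x_{12}+x_{24}+x_{43}+x_{31})(x_{13}+x_{32}+x_{24}+x_{41}).
$$

**Example 4.** $I_4(X)=\kappa(X)$ if all products $a_{ij}a_{jk}a_{ki}$ are rational, and $I_4(X)=+\infty$ otherwise.

**Example 5.** $I_5(X)=n\,\kappa(X)$. This ranking is Example 6 of Csató (2018).

**Lemma 7.** *For $r=1,\dots,5$, the ranking of Example $r$ violates Axiom $r$ and satisfies the other four axioms.*

*Proof.* The claim is immediate for $I_1$.

The function $I_2$ meets RPR, MON and CON. It meets MER by taking $x_{ab}=0$. It separates $(1;1;1)$ from $(2;4;2)$, so SI fails.

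The function $I_3$ meets RPR, SI and CON. To merge two triads, choose $x_{34}$ so that the first factor of $P$ vanishes. Then $\delta(1,3,4)=-\delta(1,2,3)$ and $\delta(2,3,4)=-\delta(1,2,4)$, so inconsistency does not increase. For larger matrices use (6). To see that MON fails, duplicate an entity of a $4\times4$ matrix with $P\ne0$: this lowers $I_3$. Note that MON does hold here when the submatrix is a triad.

The function $I_4$ meets RPR, SI and MON. MER is trivial if one of the two matrices has infinite value. Otherwise $e^\tau$ is rational, and (5) shows that the choice (6) keeps all triad products rational. CON fails because $(1;s;1)\succeq(1;2;1)$ holds for all rational $s\in[1,2]$, but not for $s=\sqrt2$.

The function $I_5$ meets RPR, SI, MON and CON. Every proper extension of a matrix with $\kappa>0$ has a larger value, so MER fails when such a matrix is merged with itself. ∎

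**Table 1.** Axioms satisfied by the rankings

| Ranking | RPR | SI | MON | CON | MER |
|---|:-:|:-:|:-:|:-:|:-:|
| Koczkodaj | ✓ | ✓ | ✓ | ✓ | ✓ |
| Example 1 | ✗ | ✓ | ✓ | ✓ | ✓ |
| Example 2 | ✓ | ✗ | ✓ | ✓ | ✓ |
| Example 3 | ✓ | ✓ | ✗ | ✓ | ✓ |
| Example 4 | ✓ | ✓ | ✓ | ✗ | ✓ |
| Example 5 | ✓ | ✓ | ✓ | ✓ | ✗ |

A further example shows that Proposition 1 is false if both (a) and (b) are omitted.

**Example 6.** Take a $\mathbb Q$-linear bijection $\psi:\mathbb R\to\mathbb R$ with $\psi(1)=1$ that is not the identity. Put $\varphi(\pm1)=\pm1$. For $|u|<1$, let $\varphi(u)$ be the number in $(-1,1)$ congruent to $\psi(u)$ modulo 2; it exists because $\psi(u)$ is not an odd integer. Let $\mathcal E$ consist of the matrices $X$ with $\kappa(X)\le1$ for which some skew-symmetric $Y$ satisfies $y_{ij}\equiv\psi(x_{ij})\pmod 2$ and $\delta_Y=\varphi\circ\delta_X$.

**Lemma 8.** *$\mathcal E$ is a $1$-family that omits some $4\times4$ matrix with $\kappa\le1$.*

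*Proof.* Of the conditions in Definition 5, only merging needs an argument. The group $H=\{(u,v):v\equiv\psi(u)\pmod 2\}$ is dense in $\mathbb R^2$, because it contains the graph of $\psi$. The graph of $\varphi$ is
$$
\Gamma=\bigl(H\cap(-1,1)^2\bigr)\cup\{\pm(1,1)\}.
$$
Take two members to be merged over $S$. After rescalings by even integers, their matrices $Y$ agree on $S$. Put $c_s=(x_{as}+x_{sb},\,y_{as}+y_{sb})\in H$. We need $\xi=(x_{ab},y_{ab})\in H$ with $c_s-\xi\in\Gamma$ for all $s\in S$.

By (5), each difference $c_s-c_r$ lies in $(-2,2)^2$ or equals $\pm(2,2)$. If the second case never occurs, the open squares $c_s+(-1,1)^2$ have a nonempty open intersection, and any point of $H$ in it will do. If $c_s-c_r=(2,2)$, take $\xi=c_r+(1,1)$. Every $c_l$ other than $c_r$ and $c_s$ then differs from both by less than 2 in each coordinate, so $c_l-\xi\in(-1,1)^2$.

Suppose that $\mathcal E$ contained all $4\times4$ matrices with $\kappa\le1$. Applying (1) to $Y$ would give $\varphi(u)+\varphi(v)=\varphi(u+v)$ whenever $u,v,u+v\in[-1,1]$. Since $\varphi$ is bounded, it would be the identity. Then the $\mathbb Q$-linear function $\psi(u)-u$ would be integer-valued on $[-1,1]$, hence zero, a contradiction. ∎

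## 6 Discussion

Theorem 1 explains the worst-triad rule by a property of missing comparisons. Consider any continuous index that ranks triads in the usual way, never decreases when entities are added (in the sense of MON), and is not ordinally equivalent to the Koczkodaj index. For such an index there must be a matrix with one missing comparison for which every possible answer gives a higher value than both complete parts have.

Csató (2018) asks whether order invariance could be used in the characterization. The proof of Lemma 1 shows that order invariance and SI together make the position of a triad depend on $\kappa$ alone. They therefore imply both invariance under inversion of preferences and homogeneous treatment of entities. In our system order invariance is itself derived, using the convention that a submatrix may list its entities in any order.

One question is left open. Example 4 satisfies RPR but not PR, and Example 6 concerns a single level of inconsistency rather than a whole ranking. We have not determined whether PR for all real values, SI, MON and MER already imply the equivalent conditions of Theorem 2.
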